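# A Short Consistency Proof for Joint Likelihood-based Principal Components Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekvall (2020) proved that the joint likelihood estimator of a principal components regression is consistent for sub-Gaussian data when the number of predictors $p$ grows more slowly than the number of observations $n$. We give a shorter proof, based on comparing the likelihood with its value at a rescaled version of the true parameter. One elementary matrix inequality then places every parameter that fits at least as well near the truth. No uniform convergence of the likelihood and no preliminary bounds on the estimator are needed. The proof also gives the rate $\sqrt{p/n}$ and shows that one of the five original assumptions can be dropped.

## 1 Introduction

Principal components regression replaces $p$ predictors by $k$ linear combinations with large variances (Jolliffe, 2002, Chapter 8). Classically, the combinations are chosen from the predictors alone. Ekvall (2020) lets the responses influence the choice by maximizing a normal likelihood for responses and predictors together. His main result, Theorem 2.2 of that paper, says that maximizers exist with probability tending to one and are consistent when $p/n\to0$. Our purpose is to prove that theorem more simply.

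In the model, $Y_i\in\mathbb R^r$ has conditional mean $\beta^\mathsf{T}X_i$ and conditional covariance matrix $\Omega^{-1}$ given $X_i\in\mathbb R^p$. The predictors have mean zero and covariance matrix $\Sigma_X=\Omega_X^{-1}$, and

$$
\beta=U\gamma,\qquad \Sigma_X=\tau(I_p+UDU^\mathsf{T}) \tag{1}
$$

for some $U\in\mathbb R^{p\times k}$ with orthonormal columns, $\gamma\in\mathbb R^{k\times r}$, $\tau>0$, and diagonal $D$ with non-negative entries. Writing $\mathbb S^p_{++}$ for the symmetric positive definite $p\times p$ matrices, let $\Theta$ consist of the $\theta=(\beta,\Omega,\Omega_X)\in\mathbb R^{p\times r}\times\mathbb S^r_{++}\times\mathbb S^p_{++}$ that satisfy (1). The estimator is any minimizer over $\Theta$ of

$$
g_n(\theta)=\frac1n\sum_{i=1}^n\Big[(Y_i-\beta^\mathsf{T}X_i)^\mathsf{T}\Omega(Y_i-\beta^\mathsf{T}X_i)+X_i^\mathsf{T}\Omega_XX_i\Big]-\log|\Omega|-\log|\Omega_X|. \tag{2}
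$$

The difficulty is that $\Theta$ is unbounded, non-convex, and of growing dimension. Ekvall (2020) first proves a separate existence theorem. He then uses partial minimization to confine the estimator to a bounded set, shows that $g_n$ is uniformly close to its expectation there, and bounds that expectation from below in three cases. The uniform convergence relies on the assumption that $\operatorname{tr}(S_X-\Sigma_{X*})\to0$ in probability, where $S_X=n^{-1}\sum_iX_iX_i^\mathsf{T}$ and a star marks true values. The revised paper (Ekvall, 2022) allows more general data but keeps the trace assumption and the same three steps. We know of no other proof of the theorem.

We replace those steps by one inequality, Lemma 2.2, which holds on the whole parameter set. It uses two features of the model. After standardization, every joint precision matrix is a multiple of the identity plus a matrix of rank at most $r+2k$. In addition, $\Theta$ is invariant under a common rescaling of $\Omega$ and $\Omega_X$. By the second feature we may compare with the best-fitting rescaling of the true parameter, which makes the noise matrix traceless. By the first, the noise then acts only on a matrix of bounded rank.

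Several ingredients come from earlier work. Ekvall (2020) also separates an identity part from a low-rank part, and our subsequence argument for existence is a shortened form of his; see also Zwiernik et al. (2017) on compact level sets of normal likelihoods. Weighing the curvature of the log-determinant against a linear noise term is the method of Rothman et al. (2008). Our scalar bound for that curvature is a form of the self-concordance of $-\log$ (Nesterov, 2004, Section 4.1), a property Ostrovskii and Bach (2021) use to localize M-estimators. Centering a sample covariance matrix at its average eigenvalue is familiar from shrinkage estimation (Ledoit and Wolf, 2004). The closest result we know for another model is that of Wu et al. (2018), who treat diagonal plus low-rank precision matrices for normal data. For fixed rank their Frobenius norm rate is $\sqrt{p\log(p)/n}$, which need not vanish when $p/n\to0$. Our contribution is the choice of comparison point and the short proof it permits.

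Section 2 states the theorem, derives it from two lemmas, and examines the trace assumption. Section 3 concludes, and the lemmas are proved in Appendix A.

## 2 Asymptotic results

### 2.1 Existence and consistency

Let $\|\cdot\|$ be the spectral norm and $\|\theta\|_M=\max\{\|\beta\|,\|\Omega\|,\|\Omega_X\|\}$. The sub-Gaussian norm of a random variable $\xi$ is $\inf\{t>0:\mathbb E\exp(\xi^2/t^2)\le2\}$. For a random vector $\xi$, it is the supremum of the norms of $v^\mathsf{T}\xi$ over unit vectors $v$.

The true parameter $\theta_*=(\beta_*,\Omega_*,\Omega_{X*})$ may depend on $n$. We use the first four assumptions of Ekvall (2020), in which $c\ge1$ is a constant free of $n$ and $p$. His fifth is the trace assumption.

**Assumption 1.** The parameter $\theta_*$ belongs to $\Theta$ and, for each $i$, $\mathbb E(X_i)=0$, $\operatorname{cov}(X_i)=\Omega_{X*}^{-1}$, $\mathbb E(Y_i\mid X_i)=\beta_*^\mathsf{T}X_i$, and $\operatorname{cov}(Y_i\mid X_i)=\Omega_*^{-1}$.

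**Assumption 2.** All eigenvalues of $\Omega_*$ and $\Omega_{X*}$ lie in $[1/c,c]$, and $\|\beta_*^\mathsf{T}\Omega_{X*}^{-1}\beta_*\|\le c$.

**Assumption 3.** As $n\to\infty$, $p\to\infty$ and $p/n\to0$, while $r$ and $k$ stay fixed.

**Assumption 4.** The observations $(Y_i,X_i)\in\mathbb R^{r+p}$ are independent, each with sub-Gaussian norm at most $c$.

**Theorem 2.1.** *Under Assumptions 1–4 there is a constant $C$, depending only on $c$, such that the following holds for all large $n$. With probability at least $1-2e^{-(r+p)}$, the set $\arg\min_{\theta\in\Theta}g_n(\theta)$ is non-empty and each of its elements $\hat\theta_n$ satisfies*

$$
\|\hat\theta_n-\theta_*\|_M\le C(r+2k)\sqrt{(r+p)/n}.
$$

*In particular, minimizers exist with probability tending to one, and $\|\hat\theta_n-\theta_*\|_M\to0$ in probability for every sequence of minimizers.*

The last sentence is the conclusion of Ekvall's theorem. To prepare for the proof, we write $g_n$ as a function of a single matrix. Put $d=r+p$ and $B=\beta-\beta_*$, and define

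$$
T=\begin{bmatrix}I_r&-B^\mathsf{T}\\0&I_p\end{bmatrix},\qquad
K(\theta)=T^\mathsf{T}\begin{bmatrix}\Omega&0\\0&\Omega_X\end{bmatrix}T
=\begin{bmatrix}\Omega&-\Omega B^\mathsf{T}\\-B\Omega&\Omega_X+B\Omega B^\mathsf{T}\end{bmatrix}. \tag{3}
$$

Then $K_*=K(\theta_*)=\operatorname{diag}(\Omega_*,\Omega_{X*})$. Standardize the parameter and the data by

$$
A(\theta)=K_*^{-1/2}K(\theta)K_*^{-1/2},\qquad
Z_i=K_*^{1/2}\begin{bmatrix}Y_i-\beta_*^\mathsf{T}X_i\\X_i\end{bmatrix},\qquad
S=\frac1n\sum_{i=1}^nZ_iZ_i^\mathsf{T}.
$$

The vector $TK_*^{-1/2}Z_i$ has blocks $Y_i-\beta^\mathsf{T}X_i$ and $X_i$, so the $i$th summand in (2) equals $Z_i^\mathsf{T}A(\theta)Z_i$. Since also $|T|=1$,

$$
g_n(\theta)=f(A(\theta))-\log|K_*|,\qquad\text{where}\quad f(A)=\operatorname{tr}(SA)-\log|A|. \tag{4}
$$

The first lemma is the core of the argument and involves no probability.

**Lemma 2.2.** *Let $m\ge1$ be an integer and $S$ a symmetric $d\times d$ matrix with $\epsilon=\|S-I_d\|\le1/(20m)$. Put $s=\operatorname{tr}(S)/d$. If $A\in\mathbb S^d_{++}$ has an eigenvalue of multiplicity at least $d-m$ and $f(A)\le f(I_d/s)$, then $\|A-I_d\|\le20m\epsilon$.*

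The second is the usual concentration bound for sample covariance matrices (cf. Vershynin, 2018, Theorem 4.6.1), which the original proof also needs.

**Lemma 2.3.** *Let $Z_1,\dots,Z_n\in\mathbb R^d$ be independent, with $\mathbb E(Z_iZ_i^\mathsf{T})=I_d$ and sub-Gaussian norms at most $\sigma$. There is a $b>0$, depending only on $\sigma$, such that $S=n^{-1}\sum_iZ_iZ_i^\mathsf{T}$ satisfies*

$$
\mathsf P(\|S-I_d\|\ge t)\le2\cdot9^d\exp(-bnt^2),\qquad 0<t\le1.
$$

*Proof of Theorem 2.1.* Take $n$ so large that $k<p$. Put $m=r+2k$ and $\epsilon=\|S-I_d\|$, and consider an outcome for which

$$
\eta=40c^2m\epsilon<1/c. \tag{5}
$$

Then $\epsilon\le 1/(20m)$ and $s=\operatorname{tr}(S)/d>0$. The point $\theta_0=(\beta_*,\Omega_*/s,\Omega_{X*}/s)$ satisfies (1) with $\tau=s\tau_*$, and $A(\theta_0)=I_d/s$. Define the non-empty set

$$
L=\{\theta\in\Theta:g_n(\theta)\le g_n(\theta_0)\},
$$

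which contains every minimizer.

*Error bound.* Let $\theta\in L$, and represent $\theta$ and $\theta_*$ as in (1). If $v\in\mathbb R^p$ is orthogonal to the columns of $U$ and $U_*$, then $B^\mathsf{T}v=0$, $\Omega_Xv=v/\tau$, and $\Omega_{X*}v=v/\tau_*$. By (3), $A(\theta)$ therefore multiplies $(0,v)\in\mathbb R^d$ by $\tau_*/\tau$. These vectors form a space of dimension at least $p-2k=d-m$, so the multiplicity condition in Lemma 2.2 holds (it is vacuous if $p\le2k$). That lemma and (4) give

$$
\|K(\theta)-K_*\|\le c\,\|A(\theta)-I_d\|\le20cm\epsilon=\frac{\eta}{2c}.
$$

Each block of $K(\theta)-K_*$ obeys the same bound. The upper left block gives $\|\Omega-\Omega_*\|\le\eta/(2c)\le 1/(2c)$, and hence $\|\Omega^{-1}\|\le2c$. The two lower blocks then give

$$
\|B\|\le\|B\Omega\|\,\|\Omega^{-1}\|\le\eta,\qquad
\|\Omega_X-\Omega_{X*}\|\le\frac{\eta}{2c}+\|B\Omega\|\,\|B\|\le\eta.
$$

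Thus $\|\theta-\theta_*\|_M\le\eta$ for every $\theta\in L$.

*Existence.* Choose $\theta_j\in L$, $j\ge 1$, with $g_n(\theta_j)\to\inf_\Theta g_n$, and represent $\theta_j$ in (1) by $(U_j,\gamma_j,\tau_j,D_j)$. The $\theta_j$ and $U_j$ are bounded, so we may pass to a subsequence along which both converge. The two precision matrices in $\hat\theta=\lim_j\theta_j$ have eigenvalues at least $1/c-\eta>0$, so $\Sigma_{X,j}=\Omega_{X,j}^{-1}$ has a positive definite limit. It follows that

$$
\tau_j=\lambda_{\min}(\Sigma_{X,j}),\qquad D_j=U_j^\mathsf{T}\Sigma_{X,j}U_j/\tau_j-I_k,\qquad \gamma_j=U_j^\mathsf{T}\beta_j
$$

all converge, with $\lim_j\tau_j>0$; the first identity uses $k<p$. Taking limits in (1) shows $\hat\theta\in\Theta$, and $\hat\theta$ is a minimizer by continuity of $g_n$.

*Probability of (5).* Assumption 1 gives $\mathbb E(Z_iZ_i^\mathsf{T})=I_d$. Assumption 2 gives $\|\beta_*\|^2\le\|\Omega_{X*}\|\,\|\beta_*^\mathsf{T}\Omega_{X*}^{-1}\beta_*\|\le c^2$, so the linear map taking $(Y_i,X_i)$ to $Z_i$ has norm at most $c^{1/2}(1+c)$. By Assumption 4, Lemma 2.3 applies with $\sigma=c^{3/2}(1+c)$.

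Take $t=2\sqrt{d/(bn)}$, which tends to zero by Assumption 3. For all large $n$, the event $\epsilon<t$ implies (5) and has probability at least $1-2\cdot9^de^{-4d}\ge1-2e^{-d}$. The theorem follows with $C=80c^2/\sqrt b$. □

### 2.2 The trace assumption

Dropping the trace assumption strictly widens the scope of the theorem. For example, let $X_i=\omega_i\xi_i$, where $\xi_i$ consists of $p$ independent symmetric signs and $\omega_i>0$ has $\omega_i^2$ equal to $1/2$ or $3/2$ with equal probabilities. Let $Y_i$ be standard normal, and take all these variables independent. With $p=\lceil n^{3/4}\rceil$, Assumptions 1–4 hold for $\theta_*=(0,I_r,I_p)$. However,

$$
\operatorname{tr}(S_X-I_p)=\frac{p}{\sqrt n}\cdot\frac1{\sqrt n}\sum_{i=1}^n(\omega_i^2-1),
$$

whose absolute value tends to infinity in probability by the central limit theorem. Here even $g_n(\theta_*)-\mathbb E[g_n(\theta_*)]$ diverges, so the uniform convergence behind the original proof fails, while Theorem 2.1 still applies.

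The first two parts of our proof did not use the distribution of the data. We record what they show.

**Proposition 2.4.** *Suppose $k<p$, $\theta_*\in\Theta$, and the eigenvalues of $\Omega_*$ and $\Omega_{X*}$ lie in $[1/c,c]$. For any data satisfying (5), $g_n$ attains its minimum over $\Theta$, and $\|\theta-\theta_*\|_M\le\eta$ for every $\theta\in L$.*

This also applies to the dependent or misspecified data considered by Ekvall (2022, Theorem 2.2). Let $V_*$ be the covariance matrix of $(Y_i,X_i)$ implied by $\theta_*$, and $V_n$ the corresponding sample second moment matrix. That theorem assumes the eigenvalues of $V_*$ lie in $[1/c,c]$ and that $\|V_n-V_*\|$ and $\operatorname{tr}(V_n-V_*)$ tend to zero in probability. The eigenvalue condition in Proposition 2.4 then holds, because $\Sigma_{X*}$ and $\Omega_*$ are diagonal blocks of $V_*$ and $V_*^{-1}$, respectively. The matrix $R$ taking $(Y_i,X_i)$ to $Z_i$ satisfies $RV_*R^\mathsf{T}=I_d$, so

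$$
\epsilon=\|R(V_n-V_*)R^\mathsf{T}\|\le c\,\|V_n-V_*\|.
$$

For $k<p$, existence and consistency over $\Theta$ follow, again without the trace condition.

The revised paper minimizes over the slightly smaller set on which the columns of $\beta$ lie in the column space of $\Sigma_X-\tau I_p$. That set contains $\theta_0$ when it contains $\theta_*$, so its minimizers belong to $L$ and satisfy the same error bound. We make no claim about their existence.

## 3 Discussion

Consistency of the joint likelihood estimator reduces to spectral norm consistency of one sample covariance matrix. The error bound depends on the model only through its scale invariance and the identity plus low-rank form of $A(\theta)$. It requires no gap between the spiked and remaining eigenvalues, so $D_*$ may be singular.

Because the constants are explicit, $r$ and $k<p$ may also grow, provided $(r+2k)^2(r+p)/n\to0$. We have not tried to optimize this dependence. The bound covers every point that fits at least as well as $\theta_0$, but it does not guarantee that a local optimization algorithm finds such a point.

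## A Proofs

*Proof of Lemma 2.2.* As $s$ is the average eigenvalue of $S$, we have $|s-1|\le\epsilon$ and $s\ge19/20$. The matrix $E=S-sI_d$ has trace zero and $\|E\|\le2\epsilon$. Let $a$ be an eigenvalue of $A$ of multiplicity at least $d-m$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $sA$, and put $\delta=\max_j|\lambda_j-1|$. Since $f(I_d/s)=d+d\log s$ and $\operatorname{tr}(E)=0$,

$$
0\ge f(A)-f(I_d/s)=\sum_{j=1}^d(\lambda_j-1-\log\lambda_j)+\operatorname{tr}[E(A-aI_d)]. \tag{6}
$$

For every $\lambda>0$,

$$
\lambda-1-\log\lambda=\int_1^\lambda\frac{x-1}{x}\,dx\ge\frac{(\lambda-1)^2}{2\max(1,\lambda)},
$$

so the sum in (6) is at least $\delta^2/[2(1+\delta)]$. The matrix $A-aI_d$ has rank at most $m$ and norm at most $2\delta/s$, so the trace in (6) is at least $-4m\epsilon\delta/s$. Consequently,

$$
\frac{\delta}{1+\delta}\le\frac{8m\epsilon}{s}\le9m\epsilon<\frac12,
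$$

which is also true if $\delta=0$. This forces $\delta<1$, and then $\delta\le18m\epsilon$. Finally,

$$
\|A-I_d\|\le\frac{\delta+|s-1|}{s}\le\frac{19m\epsilon}{s}\le20m\epsilon.\qquad\square
$$

*Proof of Lemma 2.3.* We follow the standard net argument. The only external result needed is the scalar Bernstein inequality for squares of sub-Gaussian variables (Vershynin, 2018, Sections 2.7–2.8): there is an absolute constant $b_0>0$ such that, for independent $\zeta_1,\dots,\zeta_n$ with sub-Gaussian norms at most $\sigma$ and any $u>0$,

$$
\mathsf P\left(\Big|\frac1n\sum_{i=1}^n(\zeta_i^2-\mathbb E\zeta_i^2)\Big|\ge u\right)\le2\exp\left[-b_0n\min\left(\frac{u^2}{\sigma^4},\frac u{\sigma^2}\right)\right]. \tag{7}
$$

Let $N$ be a maximal set of unit vectors in $\mathbb R^d$ at mutual distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $N$ has at most $9^d$ elements.

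Put $H=S-I_d$. Every unit vector $v$ is within $1/4$ of some $w\in N$, and then $|v^\mathsf{T}Hv-w^\mathsf{T}Hw|\le\|H\|/2$. Hence $\|H\|\le2\max_{w\in N}|w^\mathsf{T}Hw|$. Apply (7) with $\zeta_i=w^\mathsf{T}Z_i$ and $u=t/2$, and sum over $w\in N$. This gives the claim with $b=b_0\min\{1/(4\sigma^4),1/(2\sigma^2)\}$. □
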